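# The Curse of Concentration from a Quadratic Inequality: Short Proofs of Evasion and Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahloujifar, Diochnos and Mahmoody proved two headline theorems on the limits of robust learning, one on evasion and one on poisoning. The poisoning theorem says that replacing $\sqrt{m\ln(1/(\delta\gamma))}$ of $m$ training examples, using only correct labels, raises the probability of any bad outcome from $\delta$ to $1-\gamma$. Their proof imports an inequality of Talagrand.

We prove this theorem from first principles, with the same constant, by one induction whose step is a quadratic inequality. The proof uses no exponential moments, martingales, entropy, couplings or extreme points.

We also reprove the evasion theorem and the average-budget versions of both theorems. The bound on robustness reduces to one integration. For the bound on adversarial risk and for average-budget poisoning, we include complete proofs but did not find simpler ones than those known.

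## 1 Introduction

A learner receives examples drawn from a distribution $\mu$ and labeled by a concept $c$, and returns a hypothesis $h$. An *evasion* attack moves the test instance to a nearby point where $h$ errs. A *poisoning* attack edits a few training examples so that the learner returns a bad hypothesis. Mahloujifar, Diochnos and Mahmoody [MDM19] traced both attacks to concentration of measure.

Their evasion theorem assumes concentration, and follows from that assumption in a few lines. Their poisoning theorem holds for every distribution, so concentration must be proved, and this work is left to cited inequalities. This suggests the following question.

> *How little is needed to prove that these attacks exist, with the original constants, if no concentration inequality may be quoted?*

**Related prior work.** The evasion theorem extends results for spheres [GMF+18], Gaussians [FFF18] and the hypercube [DMM18]. Its geometric content is classical [Led01, Lemma 1.1].

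There are three standard routes to the concentration needed for poisoning.

- Talagrand [Tal95, Proposition 2.1.1] bounds an exponential moment of the distance to a set and applies Markov's inequality. His induction uses slices and projections, with a one-dimensional lemma proved by extreme points. This is the result quoted in [MDM19], and the work closest to ours.
- The bounded-differences method [McD89] proves Hoeffding's lemma [Hoe63], iterates it along a martingale, and bounds both tails of the distance. See [Tom26, Lemma 4.1] for a recent use.
- Marton [Mar86] combines a sequential coupling, the chain rule for relative entropy, and Pinsker's inequality.

Etesami, Mahloujifar and Mahmoody [EMM20] give a longer argument, which yields a polynomial-time attack with the same budget up to a constant factor.

### 1.1 Our Results

The next two statements are Theorems 1.1 and 1.2 of [MDM19]. Their formal versions here are Theorems 3.2 and 4.2.

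**Theorem 1.1 (Informal).** *On a concentrated instance space, small perturbations of the test instance raise any constant error probability to nearly 1.*

**Theorem 1.2 (Informal).** *If a deterministic learner with $m$ examples outputs a bad hypothesis with probability at least $1/\mathrm{poly}(m)$, then $\widetilde O(\sqrt m)$ correctly labeled substitutions raise that probability to nearly 1.*

**The simpler proof of the poisoning theorem.** We treat the bad training sets and the training sets far from them symmetrically, slicing both along one coordinate. After rescaling, the measures $u,v$ of corresponding slices satisfy
$$u\le 1+s,\qquad v\le 1+s,\qquad uv\le 1-s^2,$$
where $s$ is the fraction of examples that may be replaced. These conditions force $u+v\le2$. Hence $\mathbf E[u]\,\mathbf E[v]\le1$, which is exactly the statement being proved by induction.

The resulting inequality is not new: it follows from [Tal95, (2.1.2)] with $e^t=(1+s)/(1-s)$. Slicing is Talagrand's idea, and the symmetric formulation is in the spirit of Maurey's property $(\tau)$ [Mau91]. The quadratic step is the textbook device for proving Kantorovich's inequality [Kan48]. Bounding a product of integrals through a pointwise sum also appears in [Pan07]. Our contribution is to combine these ideas so that the exponential moment, the projection, the one-dimensional lemma and Markov's inequality all drop out.

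**Robustness.** In [MDM19], the bound on average perturbation (their Theorem 3.5) rests on an exact formula proved by Lebesgue–Stieltjes integration (their Lemma 3.3 and Claim 3.4). We obtain it by integrating the risk bound directly.

**What we do not simplify.** The risk bound that formalizes Theorem 1.1 applies the definition of concentration twice. Our proof of it is essentially the original one, with a boundary case repaired (Remark 3.3). For average-budget poisoning, we use the classical Hoeffding–McDiarmid argument, written out in full.

## 2 Preliminaries

### 2.1 Notation for Spaces and Classification Problems

Let $(\mathcal X,\mathbf d,\mu)$ be a metric space with a Borel probability measure. The *error region* of a hypothesis $h$ for a concept $c$ is $\mathcal E=\{x: h(x)\ne c(x)\}$, and $\mathsf{Risk}(h,c)=\mu(\mathcal E)$. We write $\mathsf{HD}$ for the Hamming distance on $\mathcal X^m$.

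Definitions 2.2 and 3.1 of [MDM19] use two descriptions of the *$b$-expansion* $\mathcal S_b$ of a set $\mathcal S$ interchangeably:

- (a) the points $x$ with $\mathbf d(x,\mathcal S)\le b$;
- (b) the points $x$ with $\mathbf d(x,y)\le b$ for some $y\in\mathcal S$.

They agree when distances to sets are attained, as they are for $\mathsf{HD}$. We allow either convention, used consistently. As in [MDM19], error regions, bad events and expansions are assumed measurable.

### 2.2 The Concentration Function

**Definition 2.1 (Concentration function).** For $b\ge0$, let
$$\alpha(b)=1-\inf\{\mu(\mathcal S_b):\mu(\mathcal S)\ge 1/2\}.$$

## 3 Evasion Attacks: Risk and Robustness from One Tail Bound

**Definition 3.1 (Adversarial risk and robustness).** For $b\geq 0$ and $\rho\in(0,1]$, let
$$\mathsf{Risk}_b(h,c)=\mu(\mathcal E_b),\qquad \mathsf{Rob}_\rho(h,c)=\inf_{\mu(\mathcal S)\ge\rho}\int_{\mathcal S}\mathbf d(x,\mathcal E)\,d\mu(x).$$

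The following theorem combines Theorems 3.2 and 3.5 of [MDM19].

**Theorem 3.2 (Large risk and small robustness).** *Suppose that $\varepsilon=\mathsf{Risk}(h,c)>\alpha(b_1)$.*

1. **Risk one half.** *$\mathsf{Risk}_{b_1}(h,c)\ge1/2$, with strict inequality under convention (b).*
2. **Risk near one.** *If $\gamma\ge\alpha(b_2)$, then $\mathsf{Risk}_{b_1+b_2}(h,c)\ge1-\gamma$.*
3. **Robustness.** *If $1-\rho\ge\alpha(b_2)$, then $\mathsf{Rob}_\rho(h,c)\le(1-\varepsilon)b_1+\int_0^{b_2}\alpha(z)\,dz$.*

*Proof of Theorem 3.2.* If $\mathcal S_{b_1}$ misses $\mathcal E$, then $\mu(\mathcal S_{b_1})<1-\alpha(b_1)$, so $\mu(\mathcal S)<1/2$. Under (b), take $\mathcal S=\mathcal X\setminus\mathcal E_{b_1}$. Under (a), take $\mathcal S=\{x:\mathbf d(x,\mathcal E)\ge r\}$ with $r>b_1$ and let $r\downarrow b_1$. This proves Part 1.

The set $\mathcal E_{b_1+z}$ contains the $z$-expansion of $\mathcal E_{b_1}$. By Part 1,
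$$1-\mu(\mathcal E_{b_1+z})\le\alpha(z)\qquad\text{for all }z\ge0,\tag{1}$$
which proves Part 2.

For Part 3, take $\mathcal S=\mathcal E_{b_1+b_2}$, which has measure at least $\rho$ by (1). Then
$$\int_{\mathcal S}\mathbf d(x,\mathcal E)\,d\mu(x)=\int_0^{b_1+b_2}\mu\{x\in\mathcal S:\mathbf d(x,\mathcal E)>z\}\,dz.$$
The integrand is at most $1-\varepsilon$ for $z<b_1$. By (1), it is at most $\alpha(z-b_1)$ for $z\ge b_1$. ∎

**Remark 3.3 (Strictness in Part 1).** The strict inequality stated in [MDM19] can fail under (a). Take points $p,q$ of mass $1/4$ each, and points $x_k$ of mass $2^{-k-1}$ for $k\ge1$. Let distinct points be at distance 1, except that $\mathbf d(p,x_k)=1+1/k$.

A set of measure at least $1/2$ contains $q$, or contains $p$ and some $x_k$, or contains every $x_k$. In each case its 1-expansion is the whole space, so $\alpha(1)=0$. Yet $\mathcal E=\{p\}$ has $\mu(\mathcal E_1)=1/2$.

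## 4 Poisoning Attacks from a Quadratic Inequality

In this section $(\mathcal X,\mu)$ is an arbitrary probability space.

### 4.1 Definition of Poisoning Adversaries

**Definition 4.1 (Plausible adversaries and budgets).** A *poisoning adversary* maps a sequence of $m$ labeled examples to another such sequence, with no limit on computation. It is *plausible* if all its output labels agree with $c$. It has *budget* $b$ if it always changes at most $b$ examples. It has *average budget* $b$ if it changes at most $b$ examples in expectation, when the instances are drawn from $\mu^m$.

We identify a correctly labeled training sequence with its vector of instances in $\mathcal X^m$. Every map $\mathcal X^m\to\mathcal X^m$ is then a plausible adversary.

### 4.2 Making Any Bad Outcome Likely

**Theorem 4.2 (Poisoning).** *Let $\mathcal F\subseteq\mathcal X^m$ be a set of bad training sequences, with $\delta=\mu^m(\mathcal F)>0$.*

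1. **Worst-case budget.** *For every $\gamma\in[0,1]$, some plausible adversary with budget $\sqrt{m\ln(1/(\delta\gamma))}$ outputs a member of $\mathcal F$ with probability at least $1-\gamma$.*
2. **Average budget.** *Some plausible adversary with average budget $\sqrt{(m/2)\ln(1/\delta)}$ always outputs a member of $\mathcal F$.*

Let $h$ be the output of a deterministic learner. Taking $\mathcal F$ to be the event $\mathsf{Risk}(h,c)>\varepsilon$ gives Theorem 4.5 of [MDM19], on confidence. Taking the event $h(x)\ne c(x)$ for a chosen instance $x$ gives their Theorem 4.8. Part 1 with $\delta,\gamma\ge1/\mathrm{poly}(m)$ gives Theorem 1.2.

Part 1 rests on the following claim.

**Claim 4.3.** *Let $n\geq 0$, $b\in\mathbb R$ and $0\le s<1$. Let $\mathcal F,\mathcal G\subseteq\mathcal X^n$ be measurable, with every point of $\mathcal F$ at Hamming distance at least $b$ from every point of $\mathcal G$. Then*
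$$W\cdot\mu^n(\mathcal F)\,\mu^n(\mathcal G)\le1,\qquad\text{where } W=(1+s)^{n+b}(1-s)^{n-b}.$$

*Proof of Claim 4.3.* We use induction on $n$, and may assume that both sets have positive measure. If $n=0$, this forces $b\le0$, so $W\le1$.

For $n\ge1$, let $\mathcal F^y,\mathcal G^y\subseteq\mathcal X^{n-1}$ be the slices with first coordinate $y$. (If the product measure is completed, first discard null sets to make all slices measurable.) Put
$$u(y)=\kappa\,\mu^{n-1}(\mathcal F^y),\qquad v(y)=\frac W\kappa\,\mu^{n-1}(\mathcal G^y),$$
with $\kappa>0$ chosen so that $\sup u=1+s$.

The slices $\mathcal F^y$ and $\mathcal G^z$ are at distance at least $b-1$, and at least $b$ when $y=z$. The induction hypothesis therefore gives
$$u(y)v(z)\le(1+s)^2,\qquad u(y)v(y)\le(1+s)(1-s).$$
Taking the supremum over $y$ in the first inequality shows that $v\le1+s$. By the second, at every point,
$$0\le(1+s-u)(1+s-v)\le(1+s)(2-u-v).$$
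Thus $u+v\le2$, and
$$W\cdot\mu^n(\mathcal F)\,\mu^n(\mathcal G)=\mathbf E[u]\,\mathbf E[v]\le\Big(\frac{\mathbf E[u+v]}2\Big)^2\le1.\qquad∎$$

*Proof of Theorem 4.2, Part 1.* Let $b=\sqrt{m\ln(1/(\delta\gamma))}$. The adversary moves to a point of $\mathcal F$ if there is one within distance $b$, and otherwise does nothing. It fails exactly on $\mathcal G=\{\bar x:\mathsf{HD}(\bar x,\mathcal F)>b\}$.

If $b\ge m$, then $\mathcal G$ is empty. Otherwise apply Claim 4.3 with $n=m$ and $s=b/m$. The series for the logarithm gives
$$\frac{\ln W}m=(1+s)\ln(1+s)+(1-s)\ln(1-s)=\sum_{k\ge1}\frac{s^{2k}}{k(2k-1)}\ge s^2.$$
So $W\ge e^{b^2/m}=1/(\delta\gamma)$, and $\mu^m(\mathcal G)\le 1/(W\delta)\le\gamma$. ∎

This completes the proof of Theorem 1.2. The average-budget variant is proved independently, by the argument of [Hoe63, McD89] as it is applied in [MDM19]. That argument can also deliver Part 1, but it needs Hoeffding's lemma, which the proof above avoids.

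*Proof of Theorem 4.2, Part 2.* Suppose $Z$ takes values in an interval of length 1. The second derivative of $t\mapsto\ln\mathbf E[e^{-tZ}]$ is the variance of $Z$ under the law reweighted by $e^{-tZ}$, so it is at most $1/4$. Integrating twice gives
$$\mathbf E[e^{-tZ}]\le e^{-t\mathbf E[Z]+t^2/8}.\tag{2}$$

Consequently, every measurable $f:\mathcal X^n\to\mathbb R$ that is 1-Lipschitz for $\mathsf{HD}$ satisfies
$$\mathbf E[e^{-tf}]\le e^{-t\mathbf E[f]+nt^2/8}.\tag{3}$$
This is trivial for $n=0$. For the inductive step, apply (3) to the slices $f(y,\cdot)$, and then apply (2) to $Z(y)=\mathbf E[f(y,\cdot)]$, whose values differ by at most 1.

The adversary always moves to a nearest point of $\mathcal F$. Its average budget is $a=\mathbf E[f]$, where $f=\mathsf{HD}(\cdot,\mathcal F)$. Since $f$ vanishes on $\mathcal F$, inequality (3) with $t=4a/m$ gives $\delta\le\mathbf E[e^{-tf}]\le e^{-2a^2/m}$. Hence $a\le\sqrt{(m/2)\ln(1/\delta)}$. ∎

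**Remark 4.4 (Randomized learners).** The learner enters Theorem 4.2 only through $\mathcal F$. As in [MDM19, Remark 4.7], the theorem therefore covers randomized learners whenever badness is a property of the distribution of the hypothesis given the training sequence.

## References

[DMM18] D. I. Diochnos, S. Mahloujifar and M. Mahmoody. Adversarial risk and robustness: General definitions and implications for the uniform distribution. *NeurIPS*, 2018.

[EMM20] O. Etesami, S. Mahloujifar and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*, 2020. arXiv:1907.05401.

[FFF18] A. Fawzi, H. Fawzi and O. Fawzi. Adversarial vulnerability for any classifier. arXiv:1802.08686, 2018.

[GMF+18] J. Gilmer, L. Metz, F. Faghri, S. S. Schoenholz, M. Raghu, M. Wattenberg and I. Goodfellow. Adversarial spheres. arXiv:1801.02774, 2018.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

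[Kan48] L. V. Kantorovich. Functional analysis and applied mathematics. *Uspekhi Mat. Nauk*, 3(6):89–185, 1948.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 32:445–446, 1986.

[Mau91] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1:188–197, 1991.

[McD89] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[MDM19] S. Mahloujifar, D. I. Diochnos and M. Mahmoody. The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure. *AAAI*, 2019. Numbering refers to the full version on arXiv.

[Pan07] D. Panchenko. Talagrand's two-point inequality. Lecture notes for MIT course 18.465, MIT OpenCourseWare, 2007.

[Tal95] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81:73–205, 1995.

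[Tom26] M. Tomamichel. A strong converse for stabilizer codes over Pauli channels via the blowing-up lemma. arXiv:2607.23450, 2026.
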